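\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pf}{\noindent\underline{Proof}: }
\newcommand{\note}{\noindent\underline{Note}: }
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}
\sloppy

\begin{center}
{\large\bf Convergent matrix integrals and minimal $(2m,1)$ models: the range of validity of the limit when two cuts merge}
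\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{12pt}
\noindent{\bf Abstract}:
This article determines how far the $(2m,1)$ description of a degenerate merging of two cuts, obtained by Marchal and Cafasso for formal matrix models, extends to convergent Hermitian integrals. We consider polynomial potentials tending to a critical one with $p$ cuts and a single singular point, where the density vanishes to order $2m$. We assume that a gap of half-width $\Delta$, with $N^{-1/(2m+1)}\ll\Delta\ll1$, is open at that point, and that the rescaled spectral curve tends to the $(2m,1)$ curve. The minimal model predicts rescaled $n$-point functions of size $\hbar^{n-2}$, where $\hbar\asymp1/(N\Delta^{2m+1})$. We prove that, for $n\geq3$, the larger of the $n$-point and $(n+1)$-point functions is at least of order $\Delta^p$. For every $m$ and $p$ we construct $N$-dependent potentials showing that this bound is optimal. For $p=1$ and a fixed potential at temperature $T<T_c$ we compute the obstruction: in the regime above, the topological expansion is correct to order $\hbar^k$ if and only if $T_c-T=o(N^{-2mk/((2m+1)k+1)})$.

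\tableofcontents

\section{Introduction}

When a Hermitian matrix model approaches a critical point, its correlation functions, magnified near the singularity, are expected to become those of a minimal model. For two cuts merging at a point where the density vanishes like $x^{2m}$, Bleher and Eynard \cite{BlE} proposed the $(2m,1)$ model, that is, the Painlev\'e II hierarchy. Marchal and Cafasso \cite{MC}, using the method of Berg\`ere and Eynard \cite{BE1,BE2}, identified the limit of every coefficient of the topological expansion with a determinantal formula of this hierarchy. The Lax pair side of their argument has since been placed in a general framework \cite{BBE,BEM}. Their theorem concerns formal models: one first expands in $1/N$, and only then lets the half-width $\Delta$ of the gap tend to zero (see also \cite{Ak,AMM}). For convergent integrals, two extreme regimes have been much studied. In the critical window $\Delta\asymp N^{-1/(2m+1)}$, the case $m=1$ was treated in \cite{BI,CK,CKV}. At fixed $\Delta$ the expansion acquires theta function corrections, which were predicted in \cite{BDE,Ey}, proved at leading order in \cite{Sh} and to all orders in \cite{BG}. These last results require the potential to stay away from criticality. The expansion of \cite{MC} is a series in $\hbar\asymp1/(N\Delta^{2m+1})$, so its natural domain is the whole intermediate range $N^{-1/(2m+1)}\ll\Delta\ll1$. To our knowledge, the part of this range on which it describes the integral has not been determined.

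We answer this question for polynomial potentials which tend to a critical potential with $p$ cuts and one singular point, and whose rescaled spectral curve tends to the $(2m,1)$ curve (Definition \ref{defmerge}). According to the minimal model, each additional point in a correlation function costs a factor $\hbar$. We prove that this decay stops at a level $\varepsilon$ with $c\Delta^p\leq\varepsilon\leq C\Delta$: for $n\geq3$, the sizes of the $n$-point and $(n+1)$-point functions add up to $\hbar^{n-2}+\varepsilon$, up to constants (Theorem \ref{thmlower}). We then construct $N$-dependent potentials for which $\varepsilon\asymp\Delta^p$ (Theorem \ref{thmexample}). Thus, although the limit is local, its range of validity depends on cuts far from the singular point, and the best possible range is fixed by their number. For no such sequence can all the correlation functions have their predicted leading behavior unless $\Delta=N^{-1/(2m+1)+o(1)}$. In the setting of \cite{MC}, where $p=1$ and only the temperature varies, we obtain the expansion to all genera, the first term that it misses, and a sharp threshold for each order (Theorem \ref{thmtemp}).

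Our tools are the steepest descent method in the form of \cite{DKMVZ} and the loop equations of \cite{BE1,BBE}. The problem that we meet near the gap is of the kind analyzed in \cite{CCG} for the Painlev\'e II hierarchy. The missing term for $p=1$ can be guessed by degenerating the theta function of \cite{BDE}, and a related oscillation of the recurrence coefficients is known in the critical window \cite{BlE,CKV}. The main new step is to collect the influence of the rest of the spectrum in one holomorphic matrix, and to determine how close to trivial this matrix can be.

\section{The merging of two cuts in a convergent matrix model}

\subsection{Critical potentials and merging sequences}

A \textit{potential} is a real polynomial $V$ of positive even degree with positive leading coefficient. Brackets denote averages over $N\times N$ Hermitian matrices with weight proportional to $e^{-N\Tr V(M)}dM$, and an index $c$ denotes a cumulant. The equilibrium measure $\mu$ is the unique compactly supported probability measure whose \textit{effective potential} $V(x)-2\int\log|x-v|\,d\mu(v)$ takes its minimum over $\mathbb R$ at every point of the support. We set
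\begin{equation}
G(x)=\int\log(x-v)\,d\mu(v),\qquad \hat y(x)=G'(x)-\tfrac12V'(x).
\end{equation}
The square root of a monic polynomial of degree $2d$ with simple real zeros is taken to behave like $x^d$ at infinity, with cuts on the real intervals where the polynomial is negative. We write $\Pol$ for the polynomial part at infinity. The integers $m,p\geq1$ are fixed.

\begin{definition}
A potential $V_c$ is critical of type $(m,p)$ if
$$\hat y(x)=-x^{2m}q(x)\sqrt{R(x)},$$
where $R$ is monic of degree $2p$ with simple real zeros, $R(0)<0$, the polynomial $q$ has no zero on the support $J=\{x\in\mathbb R:R(x)\leq0\}$, and the effective potential is minimal only on $J$.
\end{definition}

The density then behaves like $\kappa x^{2m}/\pi$ at the origin, with $\kappa=|q(0)|\,|R(0)|^{1/2}$. The curve found in \cite{MC} is, after normalization,
\begin{equation}\label{curve}
y(\xi)=h(\xi)\sqrt{1-\xi^2},\qquad
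h(\xi)=\Pol\frac{\xi^{2m}}{\sqrt{\xi^2-1}}=\sum_{j=0}^{m-1}\binom{2j}{j}\frac{\xi^{2m-1-2j}}{4^j}.
\end{equation}
Note that $h$ is odd and has the sign of $\xi$ on the real line.

\begin{definition}\label{defmerge}
A merging sequence of type $(m,p)$ is a sequence of potentials $V_N$ of fixed degree, tending to a critical potential of type $(m,p)$ and of that degree, such that
\begin{equation}\label{merge}
\hat y_N(x)=-\Delta^{2m-1}h_N(x/\Delta)\sqrt{x^2-\Delta^2}\;q_N(x)\sqrt{R_N(x)}.
\end{equation}
Here the real polynomials $h_N,q_N,R_N$ tend to $h,q,R$ and have the same degrees as their limits, $R_N$ is monic, and $\Delta=\Delta_N>0$ satisfies
\begin{equation}\label{regime}
\Delta\to0,\qquad \hbar:=\frac1{\kappa N\Delta^{2m+1}}\to0.
\end{equation}
\end{definition}

The equilibrium measure $\mu_N$ of $V_N$ has $p+1$ cuts, and two of them are separated by the small gap $(-\Delta,\Delta)$. The potential $V_N$ is always used with matrices of size $N$, and all estimates are for $N\to\infty$.

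\subsection{Rescaled correlation functions and the $(2m,1)$ prediction}

We put $x=\Delta\xi$ and define, for non-real $\xi_i$,
\begin{equation}
\cW_n(\xi_1,\dots,\xi_n)=\Big\langle\prod_{i=1}^n\Tr\frac{\Delta}{\Delta\xi_i-M}\Big\rangle_c-\delta_{n,1}N\Delta\,G'(\Delta\xi_1).
\end{equation}
We use the principal branches of $s=\sqrt{1-\xi^2}$ and $z=\sqrt{(1-\xi)/(1+\xi)}$, so that
\begin{equation}\label{param}
\xi=\frac{1-z^2}{1+z^2},\qquad s=\frac{2z}{1+z^2},\qquad \frac{dz}{d\xi}=-\frac z{s^2}.
\end{equation}
The variable $z\in\mathbb P^1$ parametrizes the curve (\ref{curve}), with branchpoints $z=0,\infty$ and involution $z\mapsto-z$. The topological recursion \cite{EO} starts from $\omega_{0,2}=dz_1dz_2/(z_1-z_2)^2$ and reads, with $I=\{z_1,\dots,z_n\}$,
\begin{multline}\label{TR}
\omega_{g,n+1}(z_0,I)=\sum_{e=0,\infty}\Res_{z\to e}\frac{dz_0}{z_0-z}\,\frac1{2y\,d\xi}\Big[\omega_{g-1,n+2}(z,-z,I)\\
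+\sum_{\substack{g_1+g_2=g\\ I_1\sqcup I_2=I}}\omega_{g_1,1+|I_1|}(z,I_1)\,\omega_{g_2,1+|I_2|}(-z,I_2)\Big],
\end{multline}
where terms containing $\omega_{0,1}$ are omitted. The correlation functions of the $(2m,1)$ model considered in \cite{MC} are
$$W_n^{(g)}=\frac{\omega_{g,n}}{d\xi_1\cdots d\xi_n}-\frac{\delta_{n,2}\delta_{g,0}}{(\xi_1-\xi_2)^2}.$$
For $2g-2+n>0$, the form $\omega_{g,n}$ has poles only at $z_i=0,\infty$. We shall need that
\begin{equation}\label{nonzero}
W_n^{(0)}\not\equiv0\qquad\text{for all }n\geq3.
\end{equation}
Indeed (\ref{TR}) gives $\omega_{0,3}=\big((z_1z_2z_3)^{-2}-1\big)dz_1dz_2dz_3/(8h(1))$. Moreover the dilaton equation of \cite{EO} expresses $(n-2)\omega_{0,n}(I)$, up to sign, as the sum of the residues of $(\int^zy\,d\xi)\,\omega_{0,n+1}(z,I)$ at the branchpoints. So (\ref{nonzero}) follows by induction.

For $x$ in a fixed neighborhood of $0$, (\ref{merge}) and the positivity of $\mu_N$ give
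\begin{equation}\label{yN}
N\hat y_N(x)\,dx=\hbar^{-1}y_N(\xi)\,d\xi,\qquad y_N(\xi)=h_N(\xi)\,\chi_N(\Delta\xi)\,s,
\end{equation}
where $\chi_N$ is the holomorphic extension of $|q_N|\,|R_N|^{1/2}/\kappa$. Hence $y_N/s\to h$ locally uniformly. We write $W_n^{(g)}[y_N]$ for the result of (\ref{TR}) with $y_N$ in place of $y$. It depends analytically on finitely many Taylor coefficients of $y_N/s$ at $\pm1$, and therefore tends to $W_n^{(g)}$.

The prediction of the minimal model is $\cW_n\sim\sum_g\hbar^{2g-2+n}W_n^{(g)}$. If it is correct to order $\hbar^k$, then in particular, locally uniformly off the real axis,
\begin{equation}\tag{$P_k$}
\cW_n=\hbar^{n-2}W_n^{(0)}+o(\hbar^{n-2}+\hbar^k)\qquad\text{for every }n\geq2.
\end{equation}
In words, the functions with at most $k+2$ points have the predicted leading term, and the others are negligible at order $\hbar^k$.

\subsection{The case where only the temperature varies}

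\begin{proposition}\label{proptemp}
Let $V/T_c$ be critical of type $(m,1)$, with $J=[a,b]$. For $T<T_c$ close to $T_c$, the equilibrium measure of $V/T$ has two cuts. If $x_T$ and $\Delta$ are the center and half-width of the gap, then $x_T=O(\Delta^2)$, the outer endpoints are $a+O(\Delta^2)$ and $b+O(\Delta^2)$, and
\begin{equation}\label{Tdelta}
\boxed{\;1-\frac T{T_c}=|a|b\,q(0)\binom{2m}{m}\Big(\frac\Delta2\Big)^{2m}\big(1+O(\Delta)\big)\;}
\end{equation}
If $T=T_N$ satisfies $N^{-2m/(2m+1)}\ll T_c-T\ll1$, then $V_N(x)=V(x+x_T)/T$ is a merging sequence of type $(m,1)$, and $y_N/s=h+O(\Delta)$ locally uniformly.
\end{proposition}

The potentials of \cite{MC} are, up to translation, those with constant $q$. The opening of a gap is known (see \cite{KM,MOR}). Since we need the precise form above, we give a proof in Appendix \ref{apptemp}.

\section{Large $N$ asymptotics of the correlation functions}

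Throughout this section $(V_N)$ is a merging sequence, and $\cK$ is an arbitrary compact subset of $\mathbb C\setminus\mathbb R$ in the $\xi$-plane. We denote the Pauli matrices by $\sigma_1,\sigma_2,\sigma_3$.

\subsection{Determinantal formulae at finite $N$}

Let $Y$ be the matrix of \cite{FIK}: it is holomorphic off $\mathbb R$, satisfies $Y_+=Y_-\left(\begin{smallmatrix}1&e^{-NV_N}\\0&1\end{smallmatrix}\right)$, and $Y=(\one+O(1/x))x^{N\sigma_3}$ at infinity. For a matrix function $\Pi(\xi)$ and $n\geq2$, put
\begin{equation}\label{det}
\mathsf W_n[\Pi]=(-1)^{n-1}\sum_{(i_1\dots i_n)}\frac{\Tr\Pi(\xi_{i_1})\cdots\Pi(\xi_{i_n})}{(\xi_{i_2}-\xi_{i_1})\cdots(\xi_{i_1}-\xi_{i_n})}-\frac{\delta_{n,2}}{(\xi_1-\xi_2)^2},
\end{equation}
the sum being over the $(n-1)!$ cyclic orders. The determinantal formulae \cite{BE1,GGR} state that
\begin{equation}\label{finiteN}
\Big\langle\Tr\frac1{x-M}\Big\rangle=(Y^{-1}Y')_{11}(x),\qquad
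\cW_n=\mathsf W_n\Big[Y(\Delta\xi)\,\tfrac{\one+\sigma_3}2\,Y(\Delta\xi)^{-1}\Big]\quad(n\geq2).
\end{equation}
The second expression is unchanged if $Y$ is multiplied on the left by a constant matrix, or on the right by a diagonal one.

\subsection{Asymptotics of the matrix $Y$ on two scales}\label{secRH}

We begin with the usual transformations \cite{DKMVZ}. Let $\ell$ be the value of $G_++G_--V_N$ on the support, and open a lens around each of the $p+1$ cuts. We obtain a matrix $S$, equal to $e^{-N\ell\sigma_3/2}Ye^{-N(G-\ell/2)\sigma_3}$ outside the lenses and tending to $\one$ at infinity. Its jumps on the cuts, on the rest of $\mathbb R$, and on the lips of the lenses are respectively
\begin{equation}\label{jumps}
i\sigma_2,\qquad
\begin{pmatrix}e^{-i\theta}&e^{N(G_++G_--V_N-\ell)}\\0&e^{i\theta}\end{pmatrix},\qquad
\begin{pmatrix}1&0\\e^{-N(2G-V_N-\ell)}&1\end{pmatrix}.
\end{equation}
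Here $\theta=2\pi N\mu_N([x,\infty))$ is constant on each gap. Its values modulo $2\pi$ are denoted by $\theta_1,\dots,\theta_{p-1}$ on the large gaps $\Gamma_1,\dots,\Gamma_{p-1}$, and by $\vartheta\in[0,2\pi)$ on the small gap.

In the $x$-plane we fix a small disc $D$ centered at $0$, and small \textit{outer discs} centered at the zeros of $R$. We call their boundaries the \textit{large circles}. They do not depend on $\cK$, and neither do the contours inside the outer discs. In the $\xi$-plane we fix small discs $D_\pm$ centered at $\pm1$, away from $\cK$. All contours are symmetric under complex conjugation. For $x\in D$ and $\pm\Im x>0$,
$$N(2G-V_N-\ell)\equiv\frac{2\phi}\hbar\pm i\vartheta\pmod{2\pi i},\qquad \phi(\xi)=\int_1^\xi y_N=\int_{-1}^\xi y_N.$$

The lips are polygonal. Inside $D$ they are straight and make a small fixed angle with the cuts, so that $\cK$ stays outside the lenses. Consider the sector between the cut and the upper lip issued from $\xi=1$. If the angle is small enough, $iy_N=h_N\chi_N\sqrt{\xi^2-1}$ has there an argument in $[-\frac\pi4,\frac\pi4]$ and a modulus at least $c|\xi-1|^{1/2}$. Integrating vertically from the cut, we find $\Re\phi\geq c|\xi-1|^{3/2}$ on the lip. The three other lips are similar. On $(-1,1)$, the function $\phi$ tends to $-\int_\xi^1hs\,d\xi<0$. Outside $D$ the limiting potential is regular, so the off-diagonal exponentials in (\ref{jumps}) are $O(e^{-cN(1+|x|)})$ away from the outer discs. Since $N\geq c/(\hbar\Delta)$, these exponentials are
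\begin{equation}\label{expsmall}
O\big(e^{-c(1+|\xi|)/\hbar}\big)\quad\text{everywhere outside $D_\pm$ and the outer discs.}
\end{equation}

\medskip
\noindent\underline{Parametrices}: Let $P$ be the outer parametrix of the set $\{R_N\leq0\}$, in which the small gap is ignored. It has jumps $i\sigma_2$ on this set and $e^{-i\theta_j\sigma_3}$ on $\Gamma_j$, has at most fourth-root singularities, and tends to $\one$. It exists for all real phases, is unique and has determinant one \cite{DKMVZ,KMo}. By its expression in theta functions, it depends analytically on the phases and the endpoints. Near the gap we use
\begin{equation}
\Phi_0(\xi)=z^{\sigma_3/2}U,\qquad U=\frac1{\sqrt2}\begin{pmatrix}1&i\\i&1\end{pmatrix},\qquad \Theta=e^{\mp i\vartheta\sigma_3/2}\quad(\pm\Im x>0).
\end{equation}
We have $U\sigma_3U^{-1}=\sigma_2$, $U\sigma_2U^{-1}=-\sigma_3$ and $U\sigma_1U^{-1}=\sigma_1$. The product $\Phi_0\Theta$ has jump $i\sigma_2$ for real $|\xi|>1$ and $e^{-i\vartheta\sigma_3}$ on $(-1,1)$. Its limit at infinity is $e^{\mp i\pi\sigma_3/4}U\Theta$. Therefore
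\begin{equation}\label{E}
E(x)=P(x)\,\Theta^{-1}U^{-1}e^{\pm i\pi\sigma_3/4}\qquad(\pm\Im x>0)
\end{equation}
is holomorphic and uniformly bounded near $\overline D$, and $E\Phi_0\Theta P^{-1}=\one+O(\Delta)$ on $\partial D$.

In $D_\pm$, let $\Phi_\pm$ be the Airy parametrix \cite{DKMVZ} which has exactly the jumps of $S\Theta^{-1}$ and matches $\Phi_0$. It has determinant one and the following two standard properties. They are uniform in $N$ because $y_N/s\to h$ and $h(\pm1)\neq0$.
\begin{itemize}
\item[(a)] On $\partial D_\pm$ we have $\Phi_\pm\Phi_0^{-1}\sim\one+\sum_{j\geq1}(\hbar/\phi)^j\,\Phi_0\mathsf A_{\pm,j}\Phi_0^{-1}$ with constant matrices $\mathsf A_{\pm,j}$. Each term is meromorphic in $D_\pm$, with a pole only at $\pm1$.
\item[(b)] By the Airy equation, $\Phi_\pm e^{\phi\sigma_3/\hbar}$ and its expansion solve a system $\Psi'=(\hbar^{-1}\mathcal D_0+\mathcal D_1)\Psi$, where $\mathcal D_0,\mathcal D_1$ are holomorphic in $D_\pm$ and depend only on $\phi$.
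\end{itemize}

\noindent\underline{Separation of the scales}: Let $X$ be equal to $E\Phi_\pm\Theta$ in $D_\pm$, to $E\Phi_0\Theta$ in the rest of $D$, to the usual Airy parametrices in the outer discs, and to $P$ elsewhere. Since $1/N=o(\Delta)$, the jump of $Z=SX^{-1}$ is $\one+O(\Delta)$ on the large circles. It is $\one+O(\hbar)$ on $\partial D_\pm$, and elsewhere it differs from $\one$ by (\ref{expsmall}).

We apply the $L^2$ theory of small jumps in the $\xi$-plane. The contour consists of a bounded number of circles, segments and half-lines, so its Cauchy operators are uniformly bounded. The function (\ref{expsmall}) is $O(e^{-c/\hbar})$ in $L^2\cap L^\infty$. Hence removing all jumps except those on the circles changes $Z$ by $O(e^{-c/\hbar})$ on $\cK$. The resulting problem is solved by a product $Z^{\rm i}Z^{\rm o}$ of two matrices tending to $\one$. The factor $Z^{\rm o}$ has only the jumps on the large circles. It is holomorphic in $D$, and we put
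\begin{equation}\label{A}
\boxed{\;A(x)=Z^{\rm o}(x)E(x)=(\one+O(\Delta))\,E(x)\;}
\end{equation}
the estimate being locally uniform in $D$. The factor $Z^{\rm i}$ jumps only on $\partial D_\pm$, where $Z^{\rm i}_{\rm out}=Z^{\rm i}_{\rm in}\,A\Phi_\pm\Phi_0^{-1}A^{-1}$. We arrive at
\begin{equation}\label{Sform}
S=\big(Z^{\rm i}A+O(e^{-c/\hbar})\big)\,\Phi_0\Theta\qquad\text{on }\cK.
\end{equation}
The rest of the spectrum now enters only through $A$, which is holomorphic in $D$, has determinant one, and does not depend on $\cK$.

\subsection{Loop equations and pole structure near the gap}

Introduce
\begin{equation}
L(\xi)=\sigma_2+i\xi\sigma_1,\qquad \Pi_0=\Phi_0\,\tfrac{\one+\sigma_3}2\,\Phi_0^{-1}=\tfrac12\Big(\one+\frac Ls\Big)=\psi(z)\tilde\psi(z),
\end{equation}
where $\psi(z)=\frac1{1+z^2}(z,i)^T$ and $\tilde\psi(z)=\frac{1+z^2}{2z}(1,-iz)$. We have $\Pi_0(z)+\Pi_0(-z)=\one$, and (\ref{param}) gives
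\begin{equation}\label{K0}
\frac{\tilde\psi(z)\psi(z')}{\xi'-\xi}\,d\xi=\frac{dz}{z'-z}.
\end{equation}
We shall use twice the following elementary fact. In a product of factors $1/(v-u)$ along a path or a cycle, inserting a point $w$ between consecutive points $u,v$ multiplies the product by
\begin{equation}\label{insert}
\frac1{w-u}-\frac1{w-v},
\end{equation}
so the sum over all places of insertion telescopes.

A factor $e^{fL}$ in $A$ commutes with $\Pi_0$, and we have to treat it exactly. Let $f$ be holomorphic and uniformly bounded on a fixed disc containing $\overline{D_\pm}$. Let $\cZ$ tend to $\one$ at infinity and jump only on $\partial D_\pm$, according to
\begin{equation}\label{model}
\cZ_{\rm out}=\cZ_{\rm in}\,e^{fL}\Phi_\pm\Phi_0^{-1}e^{-fL}.
\end{equation}
We regard $y_N$ and $f$ as parameters, and $\hbar$ as an independent variable. By (a), the jump has an expansion $\one+\sum\hbar^jv_j$, so there is a uniform expansion $\cZ\sim\one+\sum\hbar^j\cZ_j$. Outside the discs, $\cZ_j$ is the sum of the principal parts at $\pm1$ of $\sum_{l=1}^j\cZ_{j-l,\rm in}v_l$. In particular it is rational, has poles only at $\pm1$, and vanishes at infinity.

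\begin{lemma}\label{leminner}
For $n\geq2$, let $\sum_{j\geq0}\hbar^jw_{n,j}$ be the expansion of $\mathsf W_n[\cZ\Pi_0\cZ^{-1}]$ outside $D_\pm$. Its coefficients are regular at coinciding points, $w_{n,j}=0$ for $j<n-2$, and $w_{n,n-2}=W_n^{(0)}[y_N]$. If $f=0$, the expansion is $\sum_g\hbar^{2g-2+n}W_n^{(g)}[y_N]$, and that of $\Tr(\cZ^{-1}\cZ'\Pi_0)$ is $\sum_{g\geq1}\hbar^{2g-1}W_1^{(g)}[y_N]$.
\end{lemma}

\pf We adapt the arguments of \cite{BE1,BBE}. Here $\cZ$ denotes the outer formal series. Put
$$K(z,z')=\frac{\tilde\psi(z)\cZ(\xi)^{-1}\cZ(\xi')\psi(z')}{\xi'-\xi},\qquad
\omega_n=(-1)^{n-1}\sum_{(i_1\dots i_n)}K(z_{i_1},z_{i_2})\cdots K(z_{i_n},z_{i_1})\prod_i d\xi_i$$
for $n\geq2$. This is the form associated with the first term of (\ref{det}). Set $\tilde\omega_n=\omega_n-\delta_{n,2}\,\omega_{0,2}$, and
$$\tilde\omega_1=\Tr(\cZ^{-1}\cZ'\Pi_0)\,d\xi,\qquad \omega_1=\hbar^{-1}y_N\,d\xi+d(fs)+\tilde\omega_1.$$

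\textit{Poles.} Each coefficient of $(\cZ(\xi)^{-1}\cZ(\xi')-\one)/(\xi'-\xi)$ is a sum of products $r_1(\xi)r_2(\xi')$ of rational functions which have poles only at $\pm1$ and vanish at infinity. This vanishing cancels the simple poles of $\tilde\psi\,d\xi$ and $\psi$ at $\pm i$. By (\ref{K0}), the coefficients of $K\,d\xi/dz-1/(z'-z)$ are Laurent polynomials in $z,z'$. So $\tilde\omega_n$ has at most simple poles at $z_i=z_j$, and being symmetric it has none. Thus all the $\tilde\omega_n$, $n\geq1$, have poles only at $z_i=0,\infty$.

\textit{Linear equation.} We have
\begin{equation}\label{linear}
\omega_{n+1}(z,I)+\omega_{n+1}(-z,I)=\delta_{n,1}\frac{d\xi\,d\xi_1}{(\xi-\xi_1)^2}.
\end{equation}
For $n=0$ this follows from $\det\cZ=1$. For $n\geq1$ the left side is obtained by replacing one projector by $\one$. This gives the stated value for $n=1$, and zero for $n\geq2$ by (\ref{insert}).

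\textit{Quadratic equation.} We claim that
$$Q(z;I)=\omega_{n+2}(z,-z,I)+\sum_{I_1\sqcup I_2=I}\omega_{1+|I_1|}(z,I_1)\,\omega_{1+|I_2|}(-z,I_2)$$
is $d\xi^2$ times a series whose coefficients are holomorphic at $\xi=\pm1$. Since $e^{fL}\Phi_0=\Phi_0e^{fs\sigma_3}$, (\ref{model}) gives
$$\Psi:=\cZ\Phi_0\,e^{(fs+\phi/\hbar)\sigma_3}=\cZ_{\rm in}\,e^{fL}\Phi_\pm e^{\phi\sigma_3/\hbar}.$$
By (b), the coefficients of $\mathcal D=\Psi'\Psi^{-1}$ are holomorphic at $\pm1$. Form the matrix indexed by $z,-z,z_1,\dots,z_n$ whose off-diagonal entries are the values of $K$, and whose diagonal is $\omega_1(z)/d\xi$, $\omega_1(-z)/d\xi$, $0,\dots,0$. Expanding in cycles, its determinant times $d\xi^2\prod d\xi_i$ is $Q(z;I)$ plus a combination of the $Q(z;I')$, $I'\subsetneq I$, with coefficients independent of $z$.

The vectors $\cZ\psi(\pm z)$ are proportional to the columns of $\cZ\Phi_0$. After a diagonal conjugation, the upper left $2\times2$ block of our matrix is therefore $(\cZ\Phi_0)^{-1}\mathcal D\,(\cZ\Phi_0)$. Conjugate the matrix by $\cZ\Phi_0\oplus\one_n$. The entries depending on $\xi$ become those of $\mathcal D$, and constant vectors divided by $\xi-\xi_i$. So the determinant is holomorphic at $\pm1$, and the claim follows by induction on $n$.

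\textit{Recursion.} Let $Q^*$ be obtained from $Q$ by replacing $\omega_1$ with $d(fs)+\tilde\omega_1$. The form $y_N\,d\xi$ has exactly double zeros at $z=0,\infty$, so $Q/(y_N\,d\xi)$ is holomorphic there. With (\ref{linear}), it follows that $\tilde\omega_{n+1}(z,I)-\hbar Q^*/(2y_N\,d\xi)$ is holomorphic at these two points. By Cauchy's formula,
\begin{equation}\label{rec}
\tilde\omega_{n+1}(z_0,I)=\hbar\sum_{e=0,\infty}\Res_{z\to e}\frac{dz_0}{z_0-z}\,\frac{Q^*(z;I)}{2y_N\,d\xi}.
\end{equation}
This determines the $\tilde\omega_n$ order by order in $\hbar$. For $f=0$ it is the generating series of (\ref{TR}), which proves the last assertion.

For general $f$, suppose that $\omega_n=O(\hbar^{\min(n-2,j)})$ for all $n\geq2$, as is true for $j=0$. Then $Q^*=O(\hbar^{\min(n-2,j)})$ for $|I|=n\geq2$, and (\ref{rec}) gives the same property with $j+1$. Hence $\omega_n=O(\hbar^{n-2})$. At leading order, only the products with $I_1,I_2\neq\emptyset$ contribute to (\ref{rec}), and they give (\ref{TR}) for $g=0$. \fin

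\subsection{The influence of the rest of the spectrum}

We write $F[\xi_1,\dots,\xi_n]=\sum_iF(\xi_i)/\prod_{j\neq i}(\xi_i-\xi_j)$ for the divided difference. If $F$ is a polynomial, it vanishes identically exactly when $\deg F\leq n-2$, and it equals the leading coefficient when $\deg F=n-1$.

\begin{lemma}\label{lemvar}
Let $H=H_1\sigma_1+H_2\sigma_2+H_3\sigma_3$ be holomorphic in $\xi$, and let $n\geq2$. The derivative of $\mathsf W_n$ at $\Pi_0$ in the direction $[H,\Pi_0]$ is
\begin{equation}\label{var}
\boxed{\;\mathsf V_n[H]=-\frac{F_n[\xi_1,\dots,\xi_n]}{s_1\cdots s_n},\qquad
F_n=\begin{cases}(1-\xi^2)^{\frac{n-2}2}H_3,&n\text{ even},\\ (1-\xi^2)^{\frac{n-3}2}(iH_1+\xi H_2),&n\text{ odd}.\end{cases}\;}
\end{equation}
\end{lemma}

\pf We have $[H,\Pi_0]=c_+\,\psi(-z)\tilde\psi(z)-c_-\,\psi(z)\tilde\psi(-z)$, where
$$c_\pm=\tilde\psi(\mp z)H\psi(\pm z)=-H_3\mp\frac{iH_1+\xi H_2}s.$$
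Replace $\Pi_0(\xi_i)$ by $\psi(-z_i)\tilde\psi(z_i)$ in the first term of (\ref{det}). By (\ref{K0}), we obtain a sum over the paths from $z_i$ to $-z_i$ through all the other $z_j$. By (\ref{insert}) and (\ref{param}), it equals
$$(-1)^{n-1}\frac{dz_i/d\xi_i}{-2z_i}\prod_{j\neq i}\frac{dz_j}{d\xi_j}\Big(\frac1{z_j-z_i}-\frac1{z_j+z_i}\Big)
=\frac1{2s_i^2}\prod_{j\neq i}\frac{s_i}{s_j(\xi_i-\xi_j)}.$$
The other replacement changes $s_i$ into $-s_i$. Summing over $i$, we find the divided difference of $\frac12s^{n-2}(c_++(-1)^nc_-)=-F_n$, divided by $s_1\cdots s_n$. \fin

\begin{proposition}\label{propmain}
Let $\varepsilon=\varepsilon_N\to0$. Suppose that, on every bounded disc of the $\xi$-plane,
$$A(\Delta\xi)=C\,e^{H(\xi)}e^{f(\xi)L(\xi)},$$
where $C\in SL_2(\mathbb C)$ is bounded, $f$ and $H$ are holomorphic, $\Tr H=0$, $f=O(1)$ and $H=O(\varepsilon)$. Then for $n\geq2$ and $k\geq0$, uniformly on $\cK^n$,
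\begin{equation}\label{main}
\cW_n=\sum_{j\leq k}\hbar^jw_{n,j}+\mathsf V_n[H]+O(\hbar^{k+1}+\hbar\varepsilon+\varepsilon^2).
\end{equation}
If $f=0$, this also holds for $n=1$, with $\mathsf V_1[H]=\Tr(H'\Pi_0)$ and with $w_{1,j}$ the coefficients of $\Tr(\cZ^{-1}\cZ'\Pi_0)$.
\end{proposition}

\pf The jump of $C^{-1}Z^{\rm i}C$ is that of $\cZ$, which is $\one+O(\hbar)$, conjugated by $e^H$. The two jumps differ by $O(\hbar\varepsilon)$, and so do the solutions on $\cK$. Put $\eta=\hbar\varepsilon+\varepsilon^2+e^{-c/\hbar}$. Then (\ref{Sform}) becomes
\begin{equation}\label{Sform2}
S=C\big(\cZ+H+O(\eta)\big)\,\Phi_0\,e^{fs\sigma_3}\Theta.
\end{equation}
Up to a constant conjugation, the projector in (\ref{finiteN}) is thus $\cZ\Pi_0\cZ^{-1}+[H,\Pi_0]+O(\eta)$. By multilinearity, (\ref{main}) holds when the $\xi_i$ stay apart. Both $\cW_n$ and the main terms are holomorphic, and $\cK$ is arbitrary, so the maximum principle removes this restriction. For $n=1$ we have $\cW_1=(S^{-1}\partial_\xi S)_{11}$. We differentiate (\ref{Sform2}) by Cauchy's formula and use $(\Phi_0^{-1}\Phi_0')_{11}=0$. \fin

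\subsection{Sharp thresholds for the temperature}

\begin{theorem}\label{thmtemp}
Let $V/T_c$ be critical of type $(m,1)$ with $J=[a,b]$, let $N^{-2m/(2m+1)}\ll T_c-T\ll1$, and let $V_N$ be as in Proposition \ref{proptemp}. Put $\vartheta=2\pi N\mu_N([0,\infty))$. For all $n\geq1$ and $k\geq0$, locally uniformly off the real axis,
\begin{equation}\label{tempexp}
\boxed{\;\begin{aligned}
\cW_n={}&\sum_{0\leq2g-2+n\leq k}\hbar^{2g-2+n}W_n^{(g)}
+\frac{(b-a)\Delta}{4|a|b}\,\frac{\cos(\vartheta-n\pi/2)}{\prod_{i=1}^n\sqrt{1-\xi_i^2}}\\
&+O(\hbar^{k+1}+\hbar\Delta+\Delta^2).
\end{aligned}\;}
\end{equation}
For $k\geq1$, the first sum alone approximates every $\cW_n$ up to $o(\hbar^k)$ if and only if
\begin{equation}\label{threshold}
T_c-T=o\Big(N^{-\frac{2mk}{(2m+1)k+1}}\Big).
\end{equation}
The cases $n=1$ and $n=2$ together already force (\ref{threshold}).
\end{theorem}

\pf Here $P=U^{-1}\gamma^{-\sigma_3}U$, where $\gamma^4=(x-b_N)/(x-a_N)$ and $a_N,b_N$ are the outer endpoints. Thus $P^{-1}P'=(\gamma'/\gamma)\sigma_2$, and $(\gamma'/\gamma)(0)=-\nu+O(\Delta)$ with $\nu=(b-a)/(4|a|b)$. Successive conjugations by $e^{-i\vartheta\sigma_3/2}$, $U$ and $e^{-i\pi\sigma_3/4}$ act as
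$$\sigma_2\ \mapsto\ \sigma_2\cos\vartheta-\sigma_1\sin\vartheta\ \mapsto\ -\sigma_3\cos\vartheta-\sigma_1\sin\vartheta\ \mapsto\ -\sigma_3\cos\vartheta-\sigma_2\sin\vartheta.$$
By (\ref{E}) and (\ref{A}), we therefore have $A(\Delta\xi)=A(0)e^{H(\xi)}$ with
$$H(\xi)=\nu\Delta\,\xi\,(\sigma_3\cos\vartheta+\sigma_2\sin\vartheta)+O(\Delta^2).$$
For the leading part of $H$, the polynomial $F_n$ has degree at most $n-1$. Formula (\ref{var}) then shows that $s_1\cdots s_n\mathsf V_n$ is $(-1)^{n/2}\nu\Delta\cos\vartheta$ for even $n$, and $(-1)^{(n-1)/2}\nu\Delta\sin\vartheta$ for odd $n$. The second value is also correct for $n=1$.

We apply Proposition \ref{propmain} with $f=0$ and $\varepsilon=\Delta$, and then Lemma \ref{leminner}. The function $W_2^{(0)}$ does not depend on $y_N$, and all the other coefficients satisfy $W_n^{(g)}[y_N]=W_n^{(g)}+O(\Delta)$. This gives (\ref{tempexp}). As $|\cos\vartheta|+|\sin\vartheta|\geq1$ and $\hbar\Delta+\Delta^2=o(\Delta)$, the approximation holds for $n=1,2$ only if $\Delta=o(\hbar^k)$, and it then holds for every $n$. By (\ref{regime}) and (\ref{Tdelta}), this condition is (\ref{threshold}). \fin

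\note For $m=1$ the thresholds are $N^{-1/2},N^{-4/7},N^{-3/5},\dots$, and they approach the critical window $N^{-2/3}$. Take for instance $V=x^4/4-x^2$, for which $T_c=1$, $J=[-2,2]$ and $\vartheta=\pi N$. When $N^{-2/3}\ll1-T\ll N^{-4/7}$, the leading term of $\cW_4$ is the predicted $\hbar^2W_4^{(0)}$. When $N^{-4/7}\ll1-T\ll1$, it is $(-1)^N\Delta/(4s_1s_2s_3s_4)$ instead.

\section{A lower bound for $p$ cuts and potentials that attain it}

\subsection{A normal form for the matrix $A$}\label{secnormal}

We now separate the part of $A$ that commutes with $L$ from the rest. Let $\mathcal B$ be the Banach algebra of bounded holomorphic functions of $v$ in the unit disc. Consider the analytic map
$$(\mathsf c,H_2,H_3,f)\longmapsto\log\big(e^{\mathsf c}\,e^{H_2\sigma_2+H_3\sigma_3}\,e^{f(\delta\sigma_2+iv\sigma_1)}\big)$$
from a neighborhood of zero in $\mathfrak{sl}_2(\mathbb C)\times v\mathcal B\times v\mathcal B\times\mathcal B$ to $\mathfrak{sl}_2(\mathcal B)$, with a parameter $\delta$. For $\delta=0$ its differential at zero is $\mathsf c+H_2\sigma_2+H_3\sigma_3+ivf\sigma_1$, which is bijective. So the map has a local inverse, analytic also in $\delta$.

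We apply this inverse to $\log(A(0)^{-1}A(rv))$, with a small fixed $r$ and $\delta=\Delta/r$. For $|x|<r$ we obtain
\begin{equation}\label{normal}
A(x)=C\,e^{\mathsf H(x)}\,e^{\mathsf f(x)(\Delta\sigma_2+ix\sigma_1)},\qquad \mathsf H(x)=\sum_{l\geq1}(\alpha_l\sigma_2+\beta_l\sigma_3)\,x^l.
\end{equation}
Here $C,\mathsf H,\mathsf f$ are uniformly bounded, locally unique, and analytic in $(A,\Delta)$, including at $\Delta=0$. Note that $\Delta\sigma_2+ix\sigma_1=\Delta L(\xi)$. We define
\begin{equation}\label{eps}
\boxed{\;\varepsilon=\max_{1\leq l\leq p}\,(|\alpha_l|+|\beta_l|)\,\Delta^l\;}
\end{equation}

\begin{lemma}\label{lemdeg}
There are constants $c_1,c_2>0$ such that $c_1\Delta^p\leq\varepsilon\leq c_2\Delta$ for large $N$.
\end{lemma}

\pf The upper bound holds because $\mathsf H$ is bounded. If the lower bound fails, then $\alpha_l,\beta_l\to0$ for all $l\leq p$ along a subsequence. We may assume that $\vartheta$ and the phases $\theta_j$ converge as well. Let $P$ and $E$ now denote the limits. By (\ref{A}), $A\to E$. Passing to the limit in (\ref{normal}), we see that $E\sigma_1E^{-1}$ is constant up to $O(x^{p+1})$.

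By (\ref{E}), $E\sigma_1E^{-1}=-P\sigma_3P^{-1}$ in the upper half of $D$. The matrix $\mathcal L=\sqrt R\,P\sigma_3P^{-1}$ has no jump, is bounded at the endpoints, and is $O(x^p)$ at infinity. So it is a traceless polynomial of degree at most $p$, with $\mathcal L^2=R\,\one$. We have just seen that $\mathcal L/\sqrt R=\Sigma+O(x^{p+1})$ for a constant matrix $\Sigma$, which is traceless with $\Sigma^2=\one$. The polynomial $[\mathcal L,\Sigma]$ has degree at most $p$ and vanishes to order $p+1$, so it is zero. Hence $\mathcal L$ is $\Sigma$ times a scalar polynomial, and $R$ is a square. This is impossible, since its zeros are simple. \fin

\subsection{The lower bound}

\begin{theorem}\label{thmlower}
For every merging sequence of type $(m,p)$, the sequence $\varepsilon$ of (\ref{eps}) satisfies $c_1\Delta^p\leq\varepsilon\leq c_2\Delta$ and has the following properties. Let $\cK\subset\mathbb C\setminus\mathbb R$ be compact with non-empty interior, and let $\|\cdot\|$ be the supremum with all variables in $\cK$. In this norm,
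\begin{equation}\label{upper}
\cW_n=\hbar^{n-2}\big(W_n^{(0)}+o(1)\big)+O(\varepsilon)\qquad(n\geq2),
\end{equation}
\begin{equation}\label{twosided}
\boxed{\;\|\cW_n\|+\|\cW_{n+1}\|\asymp\hbar^{n-2}+\varepsilon\qquad(n\geq3).\;}
\end{equation}
The implied constants depend on $n$, on $\cK$ and on the merging sequence.
\end{theorem}

\pf On bounded discs, $\mathsf H(\Delta\xi)=\varepsilon H^\sharp(\xi)+O(\Delta^{p+1})$, and the remainder is $o(\varepsilon)$ by Lemma \ref{lemdeg}. Here $H^\sharp=H_2^\sharp\sigma_2+H_3^\sharp\sigma_3$ is a polynomial of degree at most $p$, vanishing at $0$, and of norm one for a fixed norm on such polynomials. Proposition \ref{propmain} with $k=n-2$ and Lemma \ref{leminner} give
\begin{equation}\label{twoterms}
\cW_n=\hbar^{n-2}\big(W_n^{(0)}+o(1)\big)+\varepsilon\big(\mathsf V_n[H^\sharp]+o(1)\big).
\end{equation}
This proves (\ref{upper}) and the upper bound in (\ref{twosided}).

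Suppose that the ratio of the two sides of (\ref{twosided}) tends to zero along a subsequence. We may assume that $H^\sharp\to H^\infty\neq0$ and that $\varepsilon/(\hbar^{n-2}+\varepsilon)\to\varrho\in[0,1]$. By (\ref{twoterms}) and analytic continuation,
$$(1-\varrho)W_n^{(0)}+\varrho\,\mathsf V_n[H^\infty]=0,\qquad \varrho\,\mathsf V_{n+1}[H^\infty]=0.$$
As forms in $z_1\in\mathbb P^1$, $W_n^{(0)}d\xi_1$ has poles only at $0,\infty$, whereas $\mathsf V_n[H^\infty]\,d\xi_1$ has poles only at $\pm i$. So the two terms of the first equation vanish separately. By (\ref{nonzero}), $\varrho=1$, and $\mathsf V_n[H^\infty]=\mathsf V_{n+1}[H^\infty]=0$.

One of these two indices is even and the other is odd. For an even index $j$, a non-zero $H_3^\infty$ would give $\deg F_j=j-2+\deg H_3^\infty\geq j-1$. For an odd index $j$, a non-zero $H_2^\infty$ would give $\deg F_j=j-2+\deg H_2^\infty\geq j-1$. In either case $\mathsf V_j[H^\infty]\neq0$ by (\ref{var}). Hence $H^\infty=0$, a contradiction. \fin

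\subsection{An example built on Chebyshev polynomials}

\begin{theorem}\label{thmexample}
Let $m,p\geq1$ and $N^{-1/(2m+1)}\ll\Delta_N\ll1$. There is a merging sequence of type $(m,p)$ with these half-widths for which $\varepsilon\asymp\Delta^p$.
\end{theorem}

\pf For $p=1$ this follows from Proposition \ref{proptemp} and Lemma \ref{lemdeg}, so let $p\geq2$. We shall make $\alpha_l=\beta_l=0$ for $1\leq l\leq p-1$. We first do so in the limit, and then correct the parameters at finite $N$.

\textit{The limiting configuration.} Let $\mathsf T_p$ be the Chebyshev polynomial and $w_0=\cos\frac\pi{2p}$ its largest zero. Put
$$t(x)=2x^p\,\mathsf T_p\Big(w_0+\frac1x\Big).$$
This polynomial has degree $p-1$, a positive leading coefficient, and $t(0)=2^p$. For a small real polynomial $\tau(x)=\sum_{l=1}^{p-1}\tau_lx^l$, let
\begin{equation}\label{cheb}
R_\tau=(x^p+\tau)^2-t^2,\qquad \gamma^4=\frac{x^p+\tau-t}{x^p+\tau+t},
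\end{equation}
where $\gamma$ is holomorphic off $\mathbb R$ and tends to $1$ at infinity. The equations $\mathsf T_p=\pm\frac12$ have $2p$ simple real roots in all. So $R_\tau$ has $2p$ simple real zeros, and $R_\tau(0)<0$.

Let first $\tau=0$. For $\Im x>0$ we have $t/x^p\notin[-1,1]$, so $\gamma^4\notin[0,\infty]$. Also $\Im\gamma^4>0$ far up the imaginary axis. Hence $0<\arg\gamma<\pi/2$ in the upper half-plane. It follows that $\gamma_+=i\gamma_-$ on $\{R_\tau<0\}$, and that $\gamma_+=\pm\gamma_-$ on each gap, with the sign $+$ on the two unbounded ones. These relations persist for small $\tau$. Therefore
$$P=U^{-1}\gamma^{-\sigma_3}U$$
is the outer parametrix of $R_\tau$ for certain phases $\theta_j^*\in\{0,\pi\}$. Taking $\vartheta=0$ in (\ref{E}), we find
\begin{equation}\label{Echeb}
E(x)=U^{-1}\exp\Big(\frac{\sigma_3}2\artanh\frac{x^p+\tau(x)}{t(x)}\Big).
\end{equation}
For $\tau=0$ this matrix is constant up to $O(x^p)$.

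\textit{Transversality.} Let $\lambda=(\tau_l,\ \theta_j-\theta_j^*)$ range over a small closed ball of $\mathbb R^{2p-2}$. Let $E_\lambda$ be the matrix (\ref{E}) for $R_\tau$, the phases $\theta_j$ and $\vartheta=0$. Let $\cF(\lambda)=(\alpha_l,\beta_l)_{1\leq l\leq p-1}$ be the coefficients of its normal form (\ref{normal}) with $\Delta=0$. The map $\cF$ is analytic. By (\ref{Echeb}), $\cF(0)=0$, and at $\lambda=0$ we have $\partial\alpha/\partial\tau=0$, while $\partial\beta/\partial\tau$ is triangular with diagonal entries $1/(2t(0))$. To see that $\cF'(0)$ is invertible, it remains to compute $\partial\alpha/\partial\theta$.

The matrix $(\partial_{\theta_j}P)P^{-1}$ vanishes at infinity and has at most inverse square root singularities. It jumps only on $\Gamma_j$, by $-iP\sigma_3P^{-1}$. Hence
$$(\partial_{\theta_j}E)E^{-1}=(\partial_{\theta_j}P)P^{-1}=-\frac1{2\pi}\int_{\Gamma_j}\frac{(P\sigma_3P^{-1})(v)}{v-x}\,dv.$$
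At $\lambda=0$ we have $C=U^{-1}$, $\mathsf f=0$ and $\mathsf H=O(x^p)$. Differentiating (\ref{normal}) gives
$$U(\partial_{\theta_j}E)E^{-1}U^{-1}=\text{constant}+\partial_{\theta_j}\mathsf H+ix\,(\partial_{\theta_j}\mathsf f)\,\sigma_1+O(x^p).$$
The $\sigma_2$-component of $UP\sigma_3P^{-1}U^{-1}=\gamma^{-\sigma_3}\sigma_2\gamma^{\sigma_3}$ is $(\gamma^2+\gamma^{-2})/2=x^p/\sqrt{R_0}$. Thus
\begin{equation}
\frac{\partial\alpha_l}{\partial\theta_j}=-\frac1{2\pi}\int_{\Gamma_j}\frac{v^{p-1-l}}{\sqrt{R_0(v)}}\,dv\qquad(1\leq j,l\leq p-1).
\end{equation}
This period matrix is invertible. Indeed, a real polynomial of degree at most $p-2$ with all these periods equal to zero has a zero in each of the $p-1$ gaps, and so vanishes.

\textit{Correction at finite $N$.} Lemma \ref{lempot} provides potentials $V_{N,\lambda}$, continuous in $\lambda$, which satisfy (\ref{merge}) with $h_N=h$ and $R_N=R_\tau$, and whose cuts have any prescribed masses close to $1/(p+1)$. We take the mass to the right of the $i$-th of the $p$ gaps, counted from the right, to be
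$$\frac1N\Big(\Big\lfloor\frac{iN}{p+1}\Big\rfloor+\frac\theta{2\pi}\Big),$$
with $\theta=\theta_j$ if that gap is $\Gamma_j$, and $\theta=0$ if it is the small gap. The phases of $V_{N,\lambda}$ are then the required ones.

We construct $A=A_{N,\lambda}$ as in Section \ref{secRH}. The large circles, and the points where the lips leave the outer discs, are chosen independent of $\lambda$. The jumps of $Z^{\rm o}$ are continuous in $\lambda$ and uniformly $\one+O(\Delta)$. So $A_{N,\lambda}$ is continuous in $\lambda$ and tends to $E_\lambda$ uniformly. Its coefficients $\cF_N(\lambda)=(\alpha_l,\beta_l)_{1\leq l\leq p-1}$ are therefore continuous and tend uniformly to $\cF$.

These coefficients are real. In fact the parametrices are invariant under $B(x)\mapsto\sigma_3\overline{B(\bar x)}\sigma_3$, hence so are $Z^{\rm o}$ and $A$. This involution fixes $\sigma_2$, $\sigma_3$ and $i\sigma_1$, and the normal form is unique.

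For every small $\rho>0$ and all large $N$, the map $\lambda\mapsto\lambda-\cF'(0)^{-1}\cF_N(\lambda)$ sends the ball of radius $\rho$ into itself. By Brouwer's theorem there are $\lambda_N\to0$ with $\cF_N(\lambda_N)=0$. Then $V_{N,\lambda_N}$ is a merging sequence with $\varepsilon=(|\alpha_p|+|\beta_p|)\Delta^p=O(\Delta^p)$. Lemma \ref{lemdeg} gives the reverse bound. \fin

\section{Conclusion and outlooks}

Section 3 reduced the difference between the matrix integral and the minimal model to a holomorphic matrix $A$. Section 4 showed that the part of $A$ which does not commute with $L$ can vanish to order $p$ at the merging point, and to no higher order. In terms of the width of the gap, the outcome is the following statement.

\begin{theorem}
Let $m,p,k\geq1$, and consider merging sequences of type $(m,p)$.
\begin{enumerate}
\item If $\Delta=o\big(N^{-k/((2m+1)k+1)}\big)$, then $(P_k)$ holds.
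\item If $(P_k)$ holds, then $\Delta=o\big(N^{-k/((2m+1)k+p)}\big)$.
\item For any half-widths with $N^{-1/(2m+1)}\ll\Delta\ll N^{-k/((2m+1)k+p)}$, there is a merging sequence with these half-widths which satisfies $(P_k)$.
\item The convergence $\hbar^{2-n}\cW_n\to W_n^{(0)}$ holds for every $n\geq2$ if and only if $\Delta=N^{-1/(2m+1)+o(1)}$.
\end{enumerate}
\end{theorem}

\pf By (\ref{upper}), the condition $\varepsilon=o(\hbar^k)$ implies $(P_k)$. The converse follows from (\ref{twosided}) with $n=k+3$. By (\ref{regime}), $\Delta^j=o(\hbar^k)$ is equivalent to $\Delta=o(N^{-k/((2m+1)k+j)})$. The first three items now follow from Lemma \ref{lemdeg} and Theorem \ref{thmexample}. The convergence in the last item means that $(P_k)$ holds for every $k$, and the exponents in the first two items tend to $1/(2m+1)$ as $k\to\infty$. \fin

These results do not contradict \cite{MC}, whose theorem is about formal series. They show how much of it can be carried over to the integral. Two limitations should be kept in mind. For $p\geq2$ we have compared only the leading term of each correlation function with the minimal model, the expansion to all genera being proved for the temperature families with $p=1$. Also, the potentials of Theorem \ref{thmexample} have several couplings adjusted with $N$. We do not know how small $\varepsilon$ can be made when $p\geq2$ and the temperature is the only free parameter. Since the phases $\theta_j$ would have to approach prescribed values modulo $2\pi$, this question should involve Diophantine properties of the filling fractions.

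\appendix

\section{Appendix: The gap below the critical temperature}\label{apptemp}

We prove Proposition \ref{proptemp}. Here $q>0$ on $[a,b]$. Put
$$Y_c=T_c\,x^{2m}q(x)\sqrt{(x-a)(x-b)}=\tfrac12V'(x)-\frac{T_c}x+O(x^{-2}).$$
For $(a',b',u,\Delta)$ near $(a,b,0,0)$, let $r=\sqrt{(x-a')(x-b')}$ and $\sigma=\sqrt{(x-\Delta u)^2-\Delta^2}$. Expand at infinity:
$$\frac{Y_c}{r\sigma}=B(x)+\sum_{j\geq0}\frac{I_j}{x^{j+1}},\qquad I_j=\frac1{2\pi i}\oint\frac{x^jY_c}{r\sigma}\,dx.$$
The polynomial $B$ and the numbers $I_j$ are analytic in the four parameters. If $I_0=I_1=0$, then
\begin{equation}\label{candidate}
Br\sigma=\tfrac12V'(x)-\frac Tx+O(x^{-2}),\qquad T=T_c+I_2.
\end{equation}

For $(a',b')=(a,b)$, shrinking the contour onto the cut of $\sigma$ gives
$$I_j=T_c\,\Delta^{2m+j}\Big(\frac{q(0)}\pi\int_0^\pi(u+\cos v)^{2m+j}\,dv+O(\Delta)\Big).$$
At $(a',b')=(a,b)$ and $\Delta=0$, the residue theorem gives
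$$\partial_{a'}I_j=\tfrac12T_c\,q(a)\,a^{2m+j-1},\qquad \partial_{b'}I_j=\tfrac12T_c\,q(b)\,b^{2m+j-1}.$$
So the equations $I_0=I_1=0$ determine $a',b'$ analytically in $(u,\Delta)$, and $a'-a$, $b'-b$ are $O(\Delta^{2m})$. In the combination $I_2-(a+b)I_1+abI_0$ both derivatives cancel. Hence
\begin{equation}\label{Tu}
T-T_c=ab\,T_c\,\Delta^{2m}\,\frac{q(0)}\pi\int_0^\pi(u+\cos v)^{2m}\,dv+O(\Delta^{2m+1}).
\end{equation}

We also have $B=T_c\Pol(x^{2m}q/\sigma)+O(\Delta^{2m})$, so that
\begin{equation}\label{Blocal}
\Delta^{1-2m}B(\Delta u+\Delta\xi)=T_c\,q(0)\Pol\frac{(\xi+u)^{2m}}{\sqrt{\xi^2-1}}+O(\Delta),
\end{equation}
and the left side is analytic in $(u,\Delta)$. The remaining condition is that the integral of $Br\sigma$ over the gap vanish. After division by $\Delta^{2m+1}$ it is analytic in $(u,\Delta)$, and at $\Delta=0$ it reads
$$\int_{-1}^1\Pol\Big(\frac{(\xi+u)^{2m}}{\sqrt{\xi^2-1}}\Big)\sqrt{1-\xi^2}\,d\xi=0.$$
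This holds at $u=0$, because $h$ is odd. The derivative in $u$ is positive there, because $\Pol(\xi^{2m-1}/\sqrt{\xi^2-1})$ is even with positive coefficients. We obtain an analytic solution $u=O(\Delta)$. Now $x_T=\Delta u=O(\Delta^2)$, and (\ref{Tu}) becomes (\ref{Tdelta}). In particular every $T$ slightly below $T_c$ is reached.

It remains to check that (\ref{candidate}) comes from the equilibrium measure. We have $B\to T_c\,x^{2m-1}q$. By (\ref{Blocal}), the $2m-1$ zeros of $B$ near the origin tend, in the variable $\xi$, to those of $h$. This gives the factorization (\ref{merge}). It also shows that $B$ is negative on the left cut and positive on the right one. So $(Br\sigma)_+/(i\pi T)$ is a positive density, of mass one by (\ref{candidate}).

Off the cuts, the effective potential of this density has derivative $2Br\sigma/T$, and it takes the same constant value on both cuts. Just outside the four endpoints it exceeds this value, by the sign of $B$. It does so on the rest of the gap because $\int_\xi^1hs\,d\xi>0$ on $(-1,1)$. It does so on the rest of the line by convergence to the critical effective potential. The density is therefore the equilibrium density of $V/T$. Finally, (\ref{Blocal}) gives $y_N/s=h+O(\Delta)$. \fin

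\section{Appendix: Potentials with prescribed cuts and masses}

\begin{lemma}\label{lempot}
Let $R_0$ be monic of degree $2p$ with simple real zeros, and let $R_0(0)<0$. Consider real monic polynomials $R$ close to $R_0$, small $\Delta\geq0$, and numbers $\epsilon_0,\dots,\epsilon_p$ close to $1/(p+1)$ with sum one. There are a potential $V$ and a polynomial $q$, of fixed degrees and continuous in these data, such that
\begin{equation}\label{presc}
-\hat y=\Delta^{2m-1}h(x/\Delta)\sqrt{x^2-\Delta^2}\;q(x)\sqrt{R(x)},
\end{equation}
and the $p+1$ intervals of $\{R\leq0\}\setminus[-\Delta,\Delta]$ have equilibrium masses $\epsilon_0,\dots,\epsilon_p$. For $\Delta=0$, the right side means $x^{2m}q\sqrt R$, and $V$ is critical of type $(m,p)$.
\end{lemma}

\pf Fix a point $x_j$ in each gap $\Gamma_j$ of $R_0$. We look for $q=r\prod_j(x-x_j)$, with a polynomial $r$ that is positive on $\mathbb R$. Let $Y_r$ be the right side of (\ref{presc}). Its polynomial factor changes sign exactly once in each bounded gap, and nowhere else. So $(Y_r)_+/(i\pi)$ is positive inside every cut. Moreover $Y_r$ is negative to the left of the cuts, positive to their right, and passes from positive to negative in each bounded gap. It is therefore enough to impose the $p+1$ masses and the vanishing of $\int Y_r$ over the $p$ gaps. Then $V'=2\Pol Y_r$ defines a potential with the required equilibrium measure, and its effective potential is minimal only on the support.

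These are $2p+1$ linear conditions on $r$. With $\chi=q\sqrt{-R}$, we write the condition for the small gap as
$$\frac1\Delta\int_{-1}^1\chi(\Delta\xi)\,h(\xi)\sqrt{1-\xi^2}\,d\xi=0.$$
Since $h$ is odd, this extends continuously to $\Delta=0$, where it becomes $\chi'(0)=0$.

At $\Delta=0$ and $R=R_0$, consider the conditions on $C^1(\mathcal I)$, where $\mathcal I$ is the convex hull of the cuts. They involve $\chi'(0)$ and $2p$ integrals over intervals with disjoint interiors, so they are linearly independent. For the masses $1/(p+1)$ they have a positive solution $r_*\in C^1(\mathcal I)$. To obtain it, start from a small positive function with $\chi'(0)=0$, and add non-negative bumps inside each cut and on the appropriate side of each $x_j$.

Choose polynomials $r_1,\dots,r_{2p+1}$ dual to these linear functionals. Choose $d$ with $2d>\max\deg r_i$, and $\eta>0$ with $\eta(1+x^2)^d<r_*$ on $\mathcal I$. Let $w$ be a real polynomial close to $(r_*-\eta(1+x^2)^d)^{1/2}$ in $C^1(\mathcal I)$, and put
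$$r=w^2+\eta(1+x^2)^d+\sum_ic_ir_i.$$
The conditions form a linear system for the $c_i$, continuous in the data, whose matrix is the identity at the base point. If the approximation is good enough and the data are close enough to the base point, its solution is continuous and so small that $|\sum c_ir_i|\leq\frac\eta2(1+x^2)^d$ on $\mathbb R$. Then $r$ is positive on $\mathbb R$ and has a fixed degree. \fin

\end{document}
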